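# THE COST OF PROJECTED GRADIENT DIRECTIONS IN PARALLEL VARIABLE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For problems with inseparable convex constraints, Sagastizábal and Solodov proposed to drive parallel variable distribution (PVD) by approximate projected gradient directions, and suggested that nothing cheaper may exist. We count the oracle rounds needed to make the projected gradient residual at most $\varepsilon$. The objective is smooth and possibly nonconvex, with a bounded level set. The constraints are smooth and convex and satisfy Slater's condition, and their Jacobian is accessed through products with vectors.

When the numbers of variables and constraints exceed certain polynomials in $1/\varepsilon$ and the number of queries per round, every deterministic method needs $\Omega(\varepsilon^{-8/3})$ rounds. This holds even for affine constraints, and even if each round also solves PVD subproblems globally. PVD with approximate projections attains the bound up to logarithms, once a quadratic term is removed from the original acceptance test. With that term, a single direction can cost a deterministic inner solver $\Omega(\varepsilon^{-4/3})$ rounds, against $\tilde O(\varepsilon^{-2/3})$ without it. For affine constraints, a randomized PVD method needs only $\tilde O(\varepsilon^{-2})$ rounds.

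**Key words.** Parallel optimization, variable distribution, projected gradient, oracle complexity, lower bounds.

**AMS subject classifications.** 90C30, 90C60, 68Q25.

## 1 Introduction and Motivation

We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad x\in\mathcal C:=\{x\in\Re^n\mid c(x)\le0\},\tag{1.1}$$

where $f$ is smooth and $c:\Re^n\to\Re^m$ has smooth convex components. In PVD, introduced by Ferris and Mangasarian [4], the variables are split into $p\ge2$ blocks $x_l\in\Re^{n_l}$. Given $x\in\mathcal C$ and a direction $d$, processor $l$ solves

$$(P_l)\qquad \min f(\tilde x)\quad\text{subject to}\quad \tilde x\in\mathcal C,\quad \tilde x_k\in x_k+\operatorname{span}\{d_k\}\ \text{ for } k\ne l .$$

If the constraints couple the blocks, a poor direction can stall the method. Solodov [14] obtained convergence by taking for $d$ the residual

$$R(x):=x-P_{\mathcal C}[x-\nabla f(x)],$$

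which vanishes exactly at stationary points.

Sagastizábal and Solodov [13] then allowed the projection to be inexact. Let $L(z,u):=\frac12|z-x+\nabla f(x)|^2+\langle u,c(z)\rangle$. For $z\in\mathcal C$ and $u\ge0$, set

$$\alpha:=|\nabla_zL(z,u)|,\qquad \beta:=-\langle u,c(z)\rangle,\qquad E(z,u):=\tfrac12\big(\alpha+\sqrt{\alpha^2+4\beta}\big).$$

Note that $E^2=\alpha E+\beta$ and $\alpha\le E\le\alpha+\sqrt\beta$. Under a constraint qualification, [13, Lemma 3.1] states that

$$|z-P_{\mathcal C}[x-\nabla f(x)]|\le E(z,u).\tag{1.2}$$

Their Algorithm 3.1 accepts $d=x-z$ once

$$E(z,u)\le\min\{\sigma_1|d|,\ \sigma_2|d|^2/|\nabla f(x)|\},\qquad 0<\sigma_1<1,\quad 0<\sigma_2<(1-\sigma_1)^2.\tag{1.3}$$

They prove that accumulation points are stationary, and remark that such directions may be the best possible in terms of cost. They do not estimate that cost. Our purpose is to determine it, and to compare it with the cost of any alternative.

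### 1.1 The Complexity Framework

We use the following normalized assumptions.

- **(A1)** The functions $f,c_1,\dots,c_m$ belong to $C^{1,1}_1(\Re^n)$, their gradients at $0$ have norm at most $1$, and each $c_j$ is convex.
- **(A2)** $c_j(0)\le-1/8$ for all $j$.
- **(A3)** If $x\in\mathcal C$ and $f(x)\le f(0)$, then $|x|\le1$.

Evaluating $E$ requires $c(z)$ and one product with $c'(z)^\top$, which suggests the model. Fix a width $W\ge2$. In one *round*, a method submits at most $W$ vectors of $\Re^n$ and at most $W$ vectors of $\Re^m$. It may then obtain any of the following.

- **(O1)** $f(z)$, $\nabla f(z)$, $c(z)$, $c'(z)v$ and $c'(z)^\top u$, for all submitted $z,v,u$.
- **(O2)** A global solution and the optimal value of every $(P_l)$, for all submitted $x\in\mathcal C$ and $d$.
- **(O3)** A global minimizer of $f$ over the feasible part of the affine hull of any submitted points.

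Item (O3) covers line searches and the synchronization by affine hulls described in [13]. Ties are broken by a fixed rule depending only on the solution set, and the absence of a solution is reported. All other computation is free. The goal is to output $\hat x$ with $|R(\hat x)|\le\varepsilon$.

In §2 we show that, in high dimension and with many constraints, deterministic methods need $\Omega(\varepsilon^{-8/3})$ rounds. In §3 we attain this order up to logarithms with approximate projections. In this sense the remark in [13] is correct for deterministic methods, provided the second term of (1.3) is dropped. In §4 we show that randomization reduces the exponent to $2$ for affine constraints.

Two lines of earlier work are closest. The first starts from the $\Omega(\varepsilon^{-2})$ bound of Carmon, Duchi, Hinder and Sidford [3] for unconstrained problems, whose gated chain we adapt. Sun and Hong [15] inserted linear chains between its links; see also [9]. Their bounds are of order $\varepsilon^{-2}$ times a condition number of equality constraints. Recent lower bounds for nonconvex–concave minimax problems [11, 17] measure the dual set by its Euclidean diameter. Slater's condition is more restrictive, as it bounds the *sum* of the multipliers. The upper bound $\tilde O(\varepsilon^{-5/2})$ of [8] concerns a weaker goal, with complementarity error $\varepsilon$, whereas $E\le\varepsilon$ requires $\beta\le\varepsilon^2$.

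The second line concerns a single matrix game between a ball and a simplex. Kornowski and Shamir [6] proved a deterministic lower bound $\tilde\Omega(\varepsilon^{-2/3})$, and Karmarkar, O'Carroll and Sidford [5] matched it. We borrow from [6] the device of hiding vectors on both sides of a matrix, and we use [5] as a subroutine. Alternating a chain between two processors is an idea from [1].

The new point is that the costs $\varepsilon^{-2}$ and $\varepsilon^{-2/3}$ multiply for deterministic methods. This is not automatic. All stages of the chain share one bounded sum of multipliers, the processors solve nonconvex subproblems globally, and §4 shows that randomized methods can share work between projections.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The class $C_1^{1,1}$ consists of functions with $1$-Lipschitz gradient. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$, $m$ and $1/\varepsilon$. All other implied constants are absolute.

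## 2 A Lower Bound for Deterministic Methods

Let $g(\tau)=3\tau^2-2\tau^3$ on $[0,1]$, with $g=0$ to the left and $g=1$ to the right. Let $\varphi$ vanish on $[3,\infty)$. Its derivative is continuous, equals $-1$ on $[-1,2]$, vanishes outside $[-2,3]$, and is affine on the two remaining intervals. Then

$$0\le g'\le3/2,\qquad 0\le\varphi\le4,\qquad -1\le\varphi'\le0 .$$

Fix $T\ge1$ and an odd $K\ge3$, and put $J:=T(K+3)/2$. A vector $\zeta\in\Re^{2J}$ consists of $T$ consecutive *stages*. Stage $i$ lists the coordinates

$$X_{i,0},\dots,X_{i,K},\ s_i,\ s_i'.$$

We call $a_i:=X_{i,0}$ the head, $b_i:=X_{i,K}$ the tail, and $(s_i,s_i')$ the latch. Coordinates $2t-1$ and $2t$ of $\zeta$ form *pair* $t$, so each latch is a pair. With $H_0:=1$ and $G_{T+1}:=0$, define

$$G_i:=g(s_i)g(s_i'),\qquad H_i:=g(s_i-1)g(s_i'-1),$$

$$Y_i:=\varphi(s_i)+\varphi(s_i'),\qquad \theta_i:=H_{i-1}(1-H_i),$$

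$$\Psi(\zeta):=\sum_{i=1}^T\Big[90\,\theta_i\varphi(a_i)+3\big(g(b_i)+G_{i+1}\big)Y_i-24G_i-360H_i\Big].\tag{2.1}$$

The weight $\theta_i$ pulls the head upward, and the constraints will make the tail follow. A raised tail sets the latch, which passes the pull to the next stage. The term $G_{i+1}$ forces all earlier latches to be set. Consequently, at most two stages are pulled at a nearly stationary point.

Each summand is a fixed polynomial in bounded functions with bounded Lipschitz derivatives. It involves at most eight coordinates, and each coordinate enters at most three summands. Hence $\nabla\Psi$ is $(\Lambda-1)$-Lipschitz for an absolute constant $\Lambda\ge2$. Also,

$$\Psi\ge-384T,\qquad \Psi(0)\le360,\qquad |\nabla\Psi(0)|=90.$$

We turn to the constraints. Let $\omega:=(1,K^{-1/2},\dots,K^{-1/2},1)\in\Re^{K+1}$, so that $2\le|\omega|^2<3$. Define

$$\tau_{i,j}:=X_{i,j}/\omega_j\quad(0\le j\le K),\qquad \xi_{i,j}:=(\tau_{i,j-1}-\tau_{i,j})/\sqrt K\quad(1\le j\le K).$$

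The *links* $\xi_{i,j}$ vanish when $X_i$ is a multiple of $\omega$, and $|\xi_i|\le2|X_i|$. For each $i$, take vectors $\chi_{i,1},\dots,\chi_{i,K}$ such that

$$\chi_{i,j}\in[-1,1]^M,\qquad |\chi_{i,j}|^2\ge M/2,\qquad \langle\chi_{i,j},\chi_{i,j'}\rangle=0\quad(j\ne j').\tag{2.2}$$

For $1\le q\le K$ and $1\le r\le M$, set

$$\ell_{i,q,r}(\zeta):=\frac1{2\sqrt K}\sum_{j=1}^q(\chi_{i,j})_r\,\xi_{i,j}.$$

These linear forms have norm at most $1$. By (2.2), the mean of $\ell_{i,K,r}^2$ over $r$ is at least $|\xi_i|^2/(8K)$. Since $|\tau_{i,j}-\tau_{i,j'}|\le K|\xi_i|$, we get

$$\max_{j,j'}|\tau_{i,j}-\tau_{i,j'}|\le\sqrt8\,K^{3/2}\max_r|\ell_{i,K,r}(\zeta)|.\tag{2.3}$$

Let $e_0,e_1,\dots,e_{2J}\in\Re^n$ be orthonormal. The vector $e_0$ and the $e_k$ with odd $k$ are supported in block 1. The others are supported in block 2. Put $V:=[e_1\ \cdots\ e_{2J}]$ and $w(x):=\langle e_0,x\rangle+1/4$. Our problem is

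$$f(x):=\frac1\Lambda\Big[\langle e_0,x\rangle+\tfrac12|x|^2+h^2\Psi(V^\top x/h)\Big],\tag{2.4}$$

$$c_{i,q,r,\pm}(x):=\tfrac12\big[\pm\ell_{i,q,r}(V^\top x)-w(x)\big]\le0 .\tag{2.5}$$

If $m>2TKM$, we add constant constraints $c_j\equiv-1$. The parameters are

$$h:=4\Lambda\varepsilon,\qquad T:=\Big\lfloor\frac1{3000h^2}\Big\rfloor,\qquad K:=\text{the largest odd integer with }K^{3/2}\le\frac1{2400h}.$$

We take $\varepsilon$ so small that $T\ge1$ and $K\ge3$. Then (A1) and (A2) hold. On $\mathcal C$ we have $w\ge0$, so $f(x)\le f(0)$ implies $\frac12|x|^2\le\frac14+744h^2T\le\frac12$. Thus (A3) holds as well.

We first show that the last latch must be reached.

**Lemma 2.1** *If $\hat x\in\Re^n$ is orthogonal to $e_{2J-1}$ and $e_{2J}$, then $|R(\hat x)|>\varepsilon$.*

**Proof.** Suppose not, and let $x:=P_{\mathcal C}[\hat x-\nabla f(\hat x)]$, so that $|x-\hat x|\le\varepsilon$. Let $u\ge0$ be a multiplier of this projection. Then $\langle u,c(x)\rangle=0$ and $|\nabla f(x)+c'(x)^\top u|\le2\varepsilon$. With $\zeta:=V^\top x/h$, this gives

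$$|\varrho|\le h/2,\qquad\text{where}\quad \varrho:=e_0+x+hV\nabla\Psi(\zeta)+\Lambda c'(x)^\top u .\tag{2.6}$$

Moreover $|s_T|\le\varepsilon/h<1$, so $H_T=0$. We test (2.6) against three kinds of vectors.

*The latches.* The constraints do not involve the latches, so $|s_i+\partial\Psi/\partial s_i|\le1/2$. Regarded as a polynomial in $G_i$ and $H_i$, expression (2.1) is nonincreasing in both, because $3Y_{i-1}\le24$ and $90\varphi\le360$. Therefore

$$s_i+\partial\Psi/\partial s_i\le s_i+3\big(g(b_i)+G_{i+1}\big)\varphi'(s_i).$$

If $g(b_i)+G_{i+1}\ge1$ and $s_i\le2$, the right side is at most $-1$, which is impossible. The same applies to $s_i'$. Hence

$$b_i\ge1\ \text{ or }\ G_{i+1}=1\quad\Longrightarrow\quad G_i=H_i=1.\tag{2.7}$$

Let $k\ge0$ be the largest index with $H_k>0$; then $k<T$. If $k\ge1$, then $G_k=1$, and downward induction with (2.7) gives $H_i=1$ for all $i<k$. The only weights that can be nonzero are thus $\theta_{k+1}=H_k$ and, if $k\ge1$, $\theta_k=1-H_k$. In particular,

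$$\textstyle\sum_i\theta_i=1,\qquad\text{and}\qquad \theta_{i_*}\ge1/2\ \text{ for some } i_*.\tag{2.8}$$

Since $H_{i_*}<1$, (2.7) yields $b_{i_*}<1$.

*The variable $w$.* Let $X$ be $\zeta$ with its latches replaced by zero, and put $x':=we_0+hVX$, where $w=w(x)$. Each constraint (2.5) satisfies $\langle\nabla c_j,x'\rangle=c_j(x)$. By complementarity,

$$\langle\varrho,x'\rangle=\tfrac34w+|x'|^2+h^2\sum_i\big[90\theta_i\varphi'(a_i)a_i+3Y_ig'(b_i)b_i\big].$$

Now $\varphi'(a)a\ge-3$ and $g'(b)b\ge0$, so the sum is at least $-270$ by (2.8). On the other hand, $\langle\varrho,x'\rangle\le\frac h2|x'|\le|x'|^2+h^2/16$. It follows that $w\le400h^2$. Feasibility gives $|\ell_{i,K,r}(\zeta)|\le w/h$. By (2.3) and the choice of $K$,

$$|\tau_{i,j}-\tau_{i,j'}|\le1/2\quad\text{for all } i,j,j'.\tag{2.9}$$

*The direction $\omega$ in stage $i=i_*$.* This direction is orthogonal to all constraint gradients. So (2.6) implies that

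$$\Delta:=\sum_j\omega_j^2\tau_{i,j}+90\theta_i\varphi'(a_i)+3Y_ig'(b_i)$$

satisfies $|\Delta|\le|\omega|/2<1$. By (2.9) and $b_i<1$, all $\tau_{i,j}$ are less than $3/2$.

If $a_i\ge-1$, then $\varphi'(a_i)=-1$ and $\Delta\le4.5-45+36<-1$. If $a_i<-1$, then all $\tau_{i,j}<-1/2$, so $g'(b_i)=0$ and $\Delta\le-|\omega|^2/2\le-1$. Both cases are contradictory. ■

The next lemma explains why a processor gains nothing from distant coordinates, even by global minimization.

**Lemma 2.2** *Suppose that in pairs $t,\dots,J$ of $\zeta$, either all odd or all even coordinates vanish. If pair $t$ is a latch, let $k:=2t$. Otherwise, let $k\in\{2t-1,2t\}$ have the vanishing parity. Let $\zeta'$ be $\zeta$ with all coordinates after the $k$-th set to zero. Then*

$$\Psi(\zeta')\le\Psi(\zeta),\qquad \max_{i,q,r}|\ell_{i,q,r}(\zeta')|\le\max_{i,q,r}|\ell_{i,q,r}(\zeta)|.$$

**Proof.** Let stage $i_0$ contain pair $t$. For $i\ge i_0$, each latch has a zero coordinate, so $G_i=H_i=0$ at both points. The summands of (2.1) with $i<i_0$ are therefore unchanged. Those with $i>i_0$ are nonnegative at $\zeta$ and vanish at $\zeta'$. Likewise, the forms $\ell$ of earlier stages are unchanged, and those of later stages vanish at $\zeta'$.

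If pair $t$ is a latch, stage $i_0$ is unchanged, and we are done. Otherwise $\zeta_k=X_{i_0,j}=0$ for some $j$. The head of stage $i_0$ is unchanged and its tail becomes zero, so its summand does not increase. Its first $j$ links are unchanged and the others become zero. Thus $\ell_{i_0,q,r}(\zeta')=\ell_{i_0,\min\{q,j\},r}(\zeta)$, read as zero if $j=0$. ■

We record one consequence. Suppose pairs $t,\dots,J$ of $\zeta$ all vanish. By Lemma 2.2, changing a single coordinate beyond pair $t$ cannot decrease $\Psi$. Hence

$$\partial\Psi(\zeta)/\partial\zeta_k=0\quad\text{for all } k>2t.\tag{2.10}$$

We can now prove the main result.

**Theorem 2.1** *There are absolute constants $\kappa,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $p\ge2$, $W\ge2$, and*

$$n_1,n_2\ge W\varepsilon^{-8/3},\qquad m\ge W\varepsilon^{-16/3}.\tag{2.11}$$

*For every deterministic method using at most $\kappa\varepsilon^{-8/3}$ rounds of (O1)–(O3), there is a problem with affine constraints satisfying (A1)–(A3) on which its output has $|R(\hat x)|>\varepsilon$.*

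**Proof.** For a suitable $\kappa$, we have $\kappa\varepsilon^{-8/3}<J\le\varepsilon^{-8/3}/3000$. Take $M:=2(W+2)J$. Then (2.11) gives $n_1,n_2\ge(W+1)J$ and $m\ge2TKM$. Fix $e_0$, and choose the remaining data while the method runs.

Assign link $\xi_{i,j}$ to the pair containing $X_{i,j-1}$. The *data of pair $t$* are $e_{2t-1}$, $e_{2t}$, and the vectors $\chi_{i,j}$ of the links assigned to it. For $u\in\Re^m$, define $u^{i,j}\in\Re^M$ by

$$(u^{i,j})_r:=\sum_{q\ge j}(u_{i,q,r,+}-u_{i,q,r,-}).$$

After seeing the vectors submitted in round $t$, choose the data of pair $t$ as follows.

- Take $e_{2t-1}$ and $e_{2t}$ in their blocks, orthogonal to the earlier $e_k$ and to all vectors of $\Re^n$ submitted so far.
- Take each $\chi_{i,j}$ orthogonal to the earlier $\chi_{i,j'}$, and to $u^{i,j}$ for all $u$ submitted so far. These are at most $M/2$ homogeneous equations. A vertex of the corresponding section of $[-1,1]^M$ has at least $M/2$ entries $\pm1$, so it satisfies (2.2).

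When the method stops, choose the data of the remaining pairs in the same way, with the $e_k$ also orthogonal to $\hat x$. The blocks are large enough for all these choices.

We claim that the answers in round $t$ are determined by the data of pairs $1,\dots,t$. In particular, they can be given at that time, and they are correct for the final problem.

For any vector $z$ submitted in round $t$, pairs $t,\dots,J$ of $V^\top z$ vanish. So do the links assigned to these pairs. This proves the claim for $f(z)$, $c(z)$, $c'(z)v$ and (O3). For $\nabla f(z)$ it follows from (2.10). Next, $c'(z)^\top u$ is a known multiple of $e_0$ plus

$$\frac1{4\sqrt K}\sum_{i,j}\langle\chi_{i,j},u^{i,j}\rangle\,V\nabla\xi_{i,j}.$$

Only links assigned to pairs before $t$ contribute, and they involve only $e_1,\dots,e_{2t}$.

It remains to consider $(P_l)$. Each $e_k$ is supported in one block. If it belongs to a pair $t'\ge t$, it is therefore orthogonal to every block of the submitted $x$ and $d$. For $l\ge3$, pairs $t,\dots,J$ thus vanish at all feasible points of $(P_l)$, and the claim follows.

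Let $l\in\{1,2\}$, and let $\tilde x$ be feasible for $(P_l)$. Then $\zeta=V^\top\tilde x/h$ satisfies the hypothesis of Lemma 2.2, the vanishing parity being that of the other block. With $k$ as in that lemma, replace block $l$ of $\tilde x$ by its projection onto the span of those $e_0,\dots,e_k$ that lie in block $l$. This turns $\zeta$ into $\zeta'$ and preserves $w$, so the new point is feasible for $(P_l)$. Unless the point is unchanged, its norm strictly decreases, and so does $f$.

Hence every solution of $(P_l)$ has its $l$-th block in $\operatorname{span}\{e_0,\dots,e_{2t}\}$. Adding this restriction does not change the solution set, and the restricted problem depends only on the data of pairs $1,\dots,t$. The claim is proved.

The method stops after fewer than $J$ rounds, so $\hat x$ is orthogonal to $e_{2J-1}$ and $e_{2J}$. Lemma 2.1 completes the proof. ■

A single stage of the construction shows what the quadratic term in (1.3) costs.

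**Proposition 2.1** *Let $\varepsilon$ be sufficiently small and let (2.11) hold. Consider a deterministic inner solver using only (O1), for at most $\kappa'\varepsilon^{-4/3}$ rounds, where $\kappa'>0$ is a suitable absolute constant. There are affine $f$ and $c$ satisfying (A1) and (A2), and a point $x\in\mathcal C$ with $|x|\le1$ and $\varepsilon\le|R(x)|\le2\varepsilon$, at which the solver fails to satisfy (1.3).*

**Proof.** Use (2.5) with $T=1$, $h=16\varepsilon^2$, and the largest odd $K$ such that $K^{3/2}\le1/(36h)$. Fix a unit vector $e'$, to which all $e_k$ are chosen orthogonal. Let

$$x=-e_0/4,\qquad f(z)=\langle e_0/2-\varepsilon e'-he_1,\,z\rangle .$$

The projection is $\bar z=x+we_0+\varepsilon e'+\sum_{j=0}^KX_je_{j+1}$, where $(w,X)$ minimizes $(w+\frac12)^2+|X-(h,0,\dots,0)|^2$ subject to $|\ell_{1,q,r}|\le w$. Comparison with $(0,0)$ gives $w\le h^2$ and $|X|\le2h$. Thus $\varepsilon^2\le|R(x)|^2\le2\varepsilon^2$.

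Optimality along $\omega$ gives $\sum_j\omega_j^2\tau_{1,j}=h$, so some $\tau_{1,j}\ge h/3$. By (2.3), these numbers differ by at most $h/12$. Hence $X_K\ge h/4=4\varepsilon^2$.

Choose the data as in the proof of Theorem 2.1. After fewer than $(K+1)/2$ rounds, the output $z$ is orthogonal to $e_{K+1}$. If $z\in\mathcal C$ and $u\ge0$, then $E(z,u)\ge4\varepsilon^2$ by (1.2). However, (1.2) and (1.3) would give $|d|\le|R(x)|/(1-\sigma_1)$, and then

$$E(z,u)<|R(x)|^2/|\nabla f(x)|\le4\varepsilon^2 .$$

So (1.3) fails. ■

## 3 Attaining the Bound

The convergence proof in [13] uses $E$ only as a bound on a distance, which is why it needs the quadratic term. Using $\alpha$ and $\beta$ directly makes that term unnecessary. For other relative tests for inexact projections, see [2].

**Lemma 3.1** *Let $c$ be convex and differentiable, $x,z\in\mathcal C$, $u\ge0$ and $d=x-z$. If $E(z,u)\le\sigma|d|$ with $0<\sigma<1$, then*

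$$\langle\nabla f(x),d\rangle\ge(1-\sigma)|d|^2.$$

**Proof.** We have $\nabla f(x)=d+\nabla_zL(z,u)-c'(z)^\top u$. By convexity, $c'(z)d\le c(x)-c(z)\le-c(z)$. Hence

$$\langle\nabla f(x),d\rangle\ge|d|^2-\alpha|d|-\beta .$$

Since $\beta=E(E-\alpha)\le|d|(E-\alpha)$, we obtain $\alpha|d|+\beta\le E|d|\le\sigma|d|^2$. ■

This leads to the following variant of [13, Algorithm 3.1].

**Algorithm 3.1** *Fix $\varepsilon\in(0,1]$ and set $x^0:=0$. Given $x^i$, do the following.*

**Direction.** *Find $z^i\in\mathcal C$ and $u^i\ge0$ with $E(z^i,u^i)\le\varepsilon/3$. Put $d^i:=x^i-z^i$. If $|d^i|\le2\varepsilon/3$, output $x^i$.*

**Parallelization.** *Solve $(P_1),\dots,(P_p)$ with $x=x^i$ and $d=d^i$.*

**Synchronization.** *Let $x^{i+1}$ be the best of the $p$ solutions.* ■

**Lemma 3.2** *Under (A1)–(A3), Algorithm 3.1 stops after at most $27\varepsilon^{-2}$ synchronizations, at a feasible point with $|R|\le\varepsilon$. All iterates satisfy $|x^i|\le1$ and $|\nabla f(x^i)|\le2$.*

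**Proof.** The bound on the output follows from (1.2). If the method does not stop at $x^i$, Lemma 3.1 applies with $\sigma=1/2$. The point $x^i-d^i/2$ is feasible for every $(P_l)$, so

$$f(x^{i+1})\le f(x^i)-\tfrac14|d^i|^2+\tfrac18|d^i|^2\le f(x^i)-\varepsilon^2/18 .$$

By (A3), the subproblems have solutions and the iterates stay in the unit ball. There, $|\nabla f|\le2$ and $f\ge f(0)-3/2$. ■

To compute directions we use the following result.

**Fact 3.1** [5, Theorem 1.2] *Let $B$ be a matrix whose rows have norm at most $1$. A deterministic algorithm finds $\hat v$ in the unit ball and $\pi$ in the unit simplex with $\max_j(B\hat v)_j+|B^\top\pi|\le\delta$. It uses $\tilde O(\delta^{-2/3})$ products with $B$ and $B^\top$.*

We apply it within a feasible direction method of the type of Topkis and Veinott [16].

**Lemma 3.3** *Assume (A1) and (A2). Let $x\in\mathcal C$, $|x|\le1$ and $\delta\in(0,1]$. A pair $z\in\mathcal C$, $u\ge0$ with $E(z,u)\le\delta$ can be found deterministically in $\tilde O(\delta^{-2/3})$ rounds of (O1), with $W=2$.*

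**Proof.** Let $y:=x-\nabla f(x)$ and $\phi(z):=\frac12|z-y|^2$. Start with $z=x$ and $\rho=1/200$. We maintain $z\in\mathcal C$ and $\phi(z)\le\phi(x)\le2$. Consequently $|\nabla\phi(z)|\le2$, $|z|\le5$ and $|\nabla c_j(z)|\le6$.

Let $B$ have the rows

$$(\nabla\phi(z),\,0)\qquad\text{and}\qquad(\nabla c_j(z),\,c_j(z)/\rho)\quad\text{for } j\in I:=\{j\mid c_j(z)\ge-7\rho\}.$$

The first row has index $0$. All rows have norm at most $10$, and products with $B$ and $B^\top$ take one round. Applying Fact 3.1 to $B/10$, we find $\hat v=(v,s)$ and $\pi$ with $\max_j(B\hat v)_j+|B^\top\pi|\le\rho$.

*Case 1: $\max_j(B\hat v)_j\le-\rho$.* Replace $z$ by $z+\rho v$. This decreases $\phi$ by at least $\rho^2/2$. For $j\in I$ we have $c_j(z)\le s\,c_j(z)$, so

$$c_j(z+\rho v)\le\rho(B\hat v)_j+\rho^2/2<0 .$$

For $j\notin I$, we have $c_j(z+\rho v)\le-7\rho+6\rho+\rho^2/2<0$. Thus feasibility is preserved.

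*Case 2: otherwise.* Then $|B^\top\pi|\le2\rho$, which implies

$$\Big|\pi_0\nabla\phi(z)+\sum_{j\in I}\pi_j\nabla c_j(z)\Big|\le2\rho,\qquad-\sum_{j\in I}\pi_jc_j(z)\le2\rho^2 .$$

By (A2) and convexity,

$$-\frac{1-\pi_0}8\ge\sum_{j\in I}\pi_j\big[c_j(z)-\langle\nabla c_j(z),z\rangle\big]\ge-2\rho^2-5(2\rho+2\pi_0).$$

As $\rho\le1/200$, this gives $\pi_0\ge1/160$. Set $u_j:=\pi_j/\pi_0$ on $I$ and $u_j:=0$ elsewhere. Then $\alpha\le320\rho$ and $\beta\le320\rho^2$, so $E\le340\rho$. If $340\rho\le\delta$, stop. If not, halve $\rho$ and continue.

Since $L(\cdot,u)$ is $1$-strongly convex, Case 2 implies

$$\phi(z)-\min_{\mathcal C}\phi\le\beta+\alpha^2/2\le E^2\le(340\rho)^2 .$$

So Case 1 occurs $O(1)$ times for the next value of $\rho$. The same is true for the first value, because $\phi(x)\le2$. Summing the costs $\tilde O(\rho^{-2/3})$ over the halvings proves the lemma. ■

Combining Lemmas 3.2 and 3.3, we obtain the counterpart of Theorem 2.1.

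**Theorem 3.1** *Under (A1)–(A3), Algorithm 3.1 has a deterministic implementation with $W=2$ that finds $\hat x\in\mathcal C$ with $|R(\hat x)|\le\varepsilon$ in $\tilde O(\varepsilon^{-8/3})$ rounds.*

The two theorems match up to powers of $\log(1/\varepsilon)$ whenever $n$ and $m$ satisfy (2.11) and are polynomially bounded in $1/\varepsilon$. Also, on the problem of Proposition 2.1, Lemma 3.3 with $\delta=\varepsilon/3$ satisfies the linear test $E\le|d|/2$ in $\tilde O(\varepsilon^{-2/3})$ rounds.

## 4 Randomization for Affine Constraints

The hard problem of §2 has affine constraints. For such constraints, a single random sketch of the Jacobian can precondition all the projections. We combine sketch preconditioning, known from least squares [12], with the Bregman gradient method and its analysis in [10]. We need the following estimate.

**Fact 4.1** [7] *Let $\Gamma\in\Re^{S\times n}$ have independent $N(0,1/S)$ entries, let $Z$ be a subset of the unit ball, and let $t\ge0$. With probability at least $1-e^{-t^2}$,*

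$$\sup_{z\in Z}\big||\Gamma z|-|z|\big|\le C\,\frac{\mathsf w(Z)+t}{\sqrt S},$$

*where $C$ is absolute and $\mathsf w(Z)$ is the Gaussian width of $Z$.*

**Theorem 4.1** *Assume (A1)–(A3), let $c$ be affine, and let $\delta\in(0,1/2]$. Algorithm 3.1 has a randomized implementation with $W=2$ that, with probability at least $1-\delta$, finds $\hat x\in\mathcal C$ with $|R(\hat x)|\le\varepsilon$ in*

$$O\Big(\varepsilon^{-2}\big[\log(2/\varepsilon)+\log(2m)\log(2m/\delta)\big]\Big)$$

*rounds.*

**Proof.** Write $c(z)=Az+c(0)$, and append the trivial constraint $c_0\equiv0$. Set

$$D:=40,\qquad\mu:=(\varepsilon/20)^2,\qquad\lambda:=\mu/\log(m+1),\qquad\eta^2:=\lambda/(2D^2).$$

The convex hull of the rows of $A$ and their negatives has Gaussian width at most $\sqrt{2\log(2m)}$. By Fact 4.1, some $S=O(\eta^{-2}\log(2m/\delta))$ ensures that, with probability at least $1-\delta$,

$$\big||\Gamma A^\top\gamma|-|A^\top\gamma|\big|\le\eta|\gamma|_1\quad\text{for all }\gamma.\tag{4.1}$$

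We compute $A\Gamma^\top$ once, in $S$ rounds. Property (4.1) does not involve the iterates, so it remains available however they depend on $\Gamma$. By Lemma 3.2, it suffices to show that under (4.1) each direction costs $O(\log(2/\varepsilon))$ rounds.

*The dual iteration.* Let $y:=x^i-\nabla f(x^i)$, so that $|y|\le3$. For $\pi$ in the unit simplex of $\Re^{m+1}$, define

$$z(\pi):=y-DA^\top\pi,\qquad F(\pi):=\tfrac12|z(\pi)|^2-D\langle c(0),\pi\rangle,\qquad \mathcal H(\pi):=\sum_j\pi_j\log\pi_j,$$

$$\Phi:=F+\lambda\mathcal H,\qquad\psi(\pi):=\tfrac12D^2|\Gamma A^\top\pi|^2+\lambda\mathcal H(\pi).$$

The gradient $\nabla F(\pi)=-Dc(z(\pi))$ takes two rounds to evaluate, while $\psi$ is known explicitly.

Let $\mathcal B_\Phi$, $\mathcal B_\psi$ and $\mathcal B_{\mathcal H}$ denote the Bregman distances of these functions. By (4.1) and Pinsker's inequality, with $\gamma=\pi-\pi'$,

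$$|A^\top\gamma|^2\le2|\Gamma A^\top\gamma|^2+4\eta^2\mathcal B_{\mathcal H}(\pi,\pi').$$

The same holds with $A^\top\gamma$ and $\Gamma A^\top\gamma$ interchanged. By the choice of $\eta$,

$$\tfrac12\mathcal B_\psi\le\mathcal B_\Phi\le2\mathcal B_\psi .\tag{4.2}$$

Starting from the uniform vector $\pi^0$, let $\pi^{k+1}$ minimize $\langle\nabla\Phi(\pi^k),\pi\rangle+2\mathcal B_\psi(\pi,\pi^k)$ over the simplex. The entropy term keeps these points, and the minimizer $\pi^*$ of $\Phi$, in the relative interior. The three-point inequality and (4.2) give

$$\begin{aligned}\Phi(\pi^{k+1})&\le\Phi(\pi^k)+\langle\nabla\Phi(\pi^k),\pi^*-\pi^k\rangle+2\mathcal B_\psi(\pi^*,\pi^k)-2\mathcal B_\psi(\pi^*,\pi^{k+1})\\&\le\Phi(\pi^*)+\tfrac32\mathcal B_\psi(\pi^*,\pi^k)-2\mathcal B_\psi(\pi^*,\pi^{k+1}).\end{aligned}$$

Thus $\mathcal B_\psi(\pi^*,\pi^k)$ contracts by the factor $3/4$, from an initial value of at most $4D^2+2\mu$. After $O(\log(2/\varepsilon))$ steps we have $\pi$ with

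$$\Phi(\pi)-\Phi(\pi^*)\le\vartheta:=\mu^2/(8D^2).$$

In particular, $D|A^\top(\pi-\pi^*)|\le\sqrt{2\vartheta}$.

*The duality gap.* For any $\pi'$ in the simplex,

$$\langle\nabla F(\pi),\pi-\pi'\rangle=\langle\nabla F(\pi^*),\pi^*-\pi'\rangle+\langle\nabla F(\pi^*),\pi-\pi^*\rangle+D^2\langle A^\top(\pi-\pi^*),A^\top(\pi-\pi')\rangle .$$

Recall that $-\mu\le\lambda\mathcal H\le0$. The first term is at most $\mu$, by optimality of $\pi^*$. The second is at most $F(\pi)-F(\pi^*)\le\vartheta+\mu$. The third is at most $2D\sqrt{2\vartheta}=\mu$.

Put $z:=z(\pi)$, $u:=D(\pi_1,\dots,\pi_m)$ and $\nu:=\max_{0\le j\le m}c_j(z)\ge0$. From now on we omit the trivial constraint. Maximizing over $\pi'$ yields

$$D\nu-\langle u,c(z)\rangle\le4\mu .\tag{4.3}$$

*Restoring feasibility.* We have $\langle A^\top u,z\rangle=\langle y-z,z\rangle\le9/4$. By (A2) and (4.3),

$$-\tfrac14\le\langle u,c(z)\rangle\le\tfrac94-\tfrac18|u|_1 .$$

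Hence $|u|_1\le20$ and $|z|\le23$. Then $\langle u,c(z)\rangle\le20\nu$, and (4.3) gives $\nu\le\mu/5$.

By (A2), the point $z':=(1-8\nu)z$ is feasible. At the pair $(z',u)$,

$$\alpha=8\nu|z|\le37\mu,\qquad\beta=-\langle u,c(z)\rangle+8\nu\langle A^\top u,z\rangle\le8\mu .$$

Therefore $E(z',u)\le37\mu+\sqrt{8\mu}\le\varepsilon/3$, as required. ■

## 5 Concluding remarks

Under (A1)–(A3), with product access to the Jacobian and sufficiently many variables and constraints, the deterministic cost of reaching $|R|\le\varepsilon$ is $\varepsilon^{-8/3}$ up to logarithms. Approximate projected gradient directions attain it. Other directions, additional processors and global solution of the PVD subproblems cannot improve the exponent. For affine constraints, randomization lowers it to $2$, the exponent of unconstrained minimization.

Our bounds count oracle rounds, not arithmetic operations, and the lower bounds do not apply when the whole Jacobian is available. Proposition 2.1 concerns one direction, so the worst-case total cost under the original test (1.3) is not determined here. The randomized complexity for nonlinear convex constraints also remains open.

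## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems* 28, 2015.

[2] E.G. Birgin, J.M. Martínez, and M. Raydan. Inexact spectral projected gradient methods on convex sets. *IMA Journal of Numerical Analysis*, 23:539–559, 2003.

[3] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] M.C. Ferris and O.L. Mangasarian. Parallel variable distribution. *SIAM Journal on Optimization*, 4:815–832, 1994.

[5] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[6] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[7] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, Springer, 2017.

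[8] Q. Lin, R. Ma, and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Computational Optimization and Applications*, 82:175–224, 2022.

[9] W. Liu, Q. Lin, and Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770, 2025.

[10] H. Lu, R.M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28:333–354, 2018.

[11] S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

[12] V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *Proceedings of the National Academy of Sciences*, 105:13212–13217, 2008.

[13] C.A. Sagastizábal and M.V. Solodov. Parallel variable distribution for constrained optimization. *Computational Optimization and Applications*, 22:111–131, 2002.

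[14] M.V. Solodov. On the convergence of constrained parallel variable distribution algorithms. *SIAM Journal on Optimization*, 8:187–196, 1998.

[15] H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 67:5912–5928, 2019.

[16] D.M. Topkis and A.F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM Journal on Control*, 5:268–279, 1967.

[17] Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
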